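\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\vm}{\vec{m}}
\newcommand{\vp}{\vec{p}}
\newcommand{\vh}{\vec{h}}
\newcommand{\vg}{\vec{g}}
\newcommand{\cP}{\mathcal P}
\newcommand{\uP}{\underline{\mathcal P}}
\newcommand{\cF}{\mathcal F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\LARGE\bf On the uniqueness of optimal generalized partitions:\\[2mm]
a proof without duality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A probability space is to be divided into $N$ parts $X_i$ so as to maximize
the total profit $\sum_i\int_{X_i}\phi_i$, the payments $\int_{X_i}\psi_i$
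being given. Wolansky showed by convex duality that, under non-degeneracy
conditions, the relaxed form of this problem has exactly one solution, and that
this solution is a true partition. We give a short direct proof. If two agents
share a set of positive measure, one orthogonal projection produces an exchange
which raises the profit and changes no payment. The argument treats interior
and boundary payments alike, and shows that the extra hypothesis previously
imposed at the boundary is not needed.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The semi-discrete Monge problem and its extensions}

Monge's problem asks for the best map carrying one probability measure onto
another; see \cite{Vi}. Suppose that the source is $(X,\mathcal B,\mu)$ and the
target consists of $N$ points, or \emph{agents}, of masses $m_1,\ldots,m_N$.
A map is then a partition $(X_1,\ldots,X_N)$ of $X$ with $\mu(X_i)=m_i$, and
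one maximizes
\begin{equation}\label{profit}
\sum_{i=1}^N\int_{X_i}\phi_i\,d\mu ,
\end{equation}
where $\phi_i(x)$ is the profit which agent $i$ draws from $x$.
Wolansky \cite{W} introduced three extensions of this problem.

\subsubsection{Individual prices}
Agent $i$ pays $\psi_i(x)$ for the point $x$, and the constraints become
$\int_{X_i}\psi_i\,d\mu=m_i$. We write $S$ for the set of payment vectors
$\vm=(m_1,\ldots,m_N)$ which arise from partitions.

\subsubsection{Subpartitions}
Part of $X$ may remain unsold, so the $X_i$ are disjoint but need not cover
$X$. The corresponding set of payment vectors is $\underline S$.

\subsubsection{Optimal selections}
The vector $\vm$ is no longer fixed. It may be chosen freely in a given set
$K\subset\R^N$.

\subsection{Description of the results}\label{results}

Each of these problems has a Kantorovich relaxation. The sets $X_i$ are
replaced by measures $\mu_i\geq0$ with $\sum_i\mu_i=\mu$ (a \emph{weak
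partition}) or $\sum_i\mu_i\leq\mu$ (a \emph{weak subpartition}). The payments
are $\int\psi_i\,d\mu_i$ and the profit is $\sum_i\int\phi_i\,d\mu_i$. The
original (sub)partitions, for which $\mu_i$ is the restriction of $\mu$ to
$X_i$, are called \emph{strong}.

Consider the following conditions, required for all $i$, all $j\neq i$ and all
$\alpha,\beta\in\R$:
\begin{gather}
\mu\{\phi_i-\phi_j=\alpha\psi_i-\beta\psi_j\}=0, \tag{A}\label{A}\\
\mu\{\phi_i=\alpha\psi_i\}=0, \tag{B}\label{B}\\
\psi_i>0,\quad\text{and}\quad \mu\{\alpha\psi_i+\beta\psi_j=0\}=0
\ \text{ unless }\alpha=\beta=0. \tag{C}\label{C}
\end{gather}
The main theorem of \cite{W} (Theorem 4.1 there) concerns a compact metric
space $X$, a non-atomic $\mu$ and continuous $\phi_i,\psi_i$. It states that
the relaxed problem has a unique maximizer, and that this maximizer is strong,
in the following cases:
\begin{description}
\item[i)] for partitions, if \eqref{A} holds and $\vm$ is interior to $S$;
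\item[ii)] for subpartitions, if \eqref{A}, \eqref{B} hold and $\vm$ is
interior to $\underline S$;
\item[iii)] for every $\vm$ in $S$, respectively $\underline S$, if \eqref{C}
holds as well.
\end{description}
Theorem \ref{main} below contains these three statements, together with the
selection theorem \cite[Theorem 4.2]{W} for closed convex $K$. It requires no
topology on $X$, no interior point and no condition \eqref{C}. Thus \eqref{A}
and \eqref{B} do suffice for unique solvability, contrary to a remark in
\cite[Section 1.2]{W}.

The earlier proofs known to us look for a \emph{multiplier}, that is, a vector
$\vp\in\R^N$ such that the optimal partition gives almost every $x$ to an agent
maximizing $\phi_i(x)+p_i\psi_i(x)$. In \cite{W} the dual function is smoothed,
its subdifferential is identified through Mosco convergence, and a multiplier
is obtained at interior points. Boundary points need a second argument, which
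shows under \eqref{C} that only one partition is feasible. The interior case
can be shortened by using a supporting hyperplane, as for the generalized
Neyman--Pearson lemma \cite{DW}. The boundary remains a separate case, because
multipliers may fail to exist there; see \cite{GW} and Example \ref{ex}. The
dual method is developed for vector-valued constraints in \cite{Wb,GW}. The
recent uniqueness theorems of Moameni and Temgoua \cite{MT}, for transport with
finitely many linear constraints, also rest on attainment in the dual problem.

The proof given here has no dual problem, no multiplier and no boundary case.
Existence follows from weak compactness, as usual. The rest is one computation
(Lemma \ref{exchange}) and an averaging of two maximizers.

Its plan is borrowed from Korman and McCann \cite{KM}. For transport with
capacity constraints, they show by a perturbation that every optimizer is
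extreme, and deduce uniqueness by averaging. Their perturbation uses Lebesgue
density points and second derivatives of the cost. Perturbing a density on a
set where it stays away from its bounds is also the key to Lindenstrauss's
proof of Lyapunov's theorem \cite{Li}, and a two-agent exchange of this kind is
used in \cite[Theorem 2.1]{W} to study feasibility. What we add is the choice
of the exchange: it is the least-squares residual of $\phi_i-\phi_j$ against
$\psi_i,\psi_j$ on the shared set. This is a projected gradient in the sense of
Rosen \cite{Ro}, and \eqref{A} says precisely that it is never zero.

\subsection{Structure of the paper}

Section \ref{weak} expresses weak partitions by densities and reduces
subpartitions to partitions. Section \ref{exist} gives existence. The proof of
the main theorem is completed in Section \ref{unique}. Sections \ref{hyp} and
\ref{monge}, on which the proof does not depend, discuss the hypotheses and the
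classical Monge case.

\subsection{Notations and conventions}

\begin{description}
\item[i)] $(X,\mathcal B,\mu)$ is any probability space. Sets and functions
are identified when they agree $\mu$-a.e., and uniqueness is meant in this
sense.
\item[ii)] $\phi_i,\psi_i:X\to\R$, $1\leq i\leq N$, are bounded and measurable.
This includes the setting of \cite{W}.
\item[iii)] $K\subset\R^N$ is closed and convex. Prescribed payments
correspond to $K=\{\vm\}$.
\end{description}

\section{Weak (sub)partitions}\label{weak}

\subsection{From measures to densities}

In a weak (sub)partition $0\leq\mu_i\leq\mu$, so by the Radon--Nikodym theorem
$\mu_i=h_i\mu$ with $0\leq h_i\leq1$. We identify it with
$\vh=(h_1,\ldots,h_N)\in L^2(\mu;\R^N)$. It is strong exactly when every $h_i$
takes only the values $0$ and $1$. The payments and the profit,
\[
M(\vh):=\Big(\int\psi_1h_1\,d\mu,\ldots,\int\psi_Nh_N\,d\mu\Big),\qquad
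\cF(\vh):=\sum_{i=1}^N\int\phi_ih_i\,d\mu ,
\]
are linear and continuous on $L^2(\mu;\R^N)$. The admissible weak partitions
form the set
\[
\cP_K:=\Big\{\vh\ ;\ h_i\geq0,\ \ \sum_{i=1}^N h_i=1,\ \ M(\vh)\in K\Big\}.
\]
The set $\uP_K$ of admissible weak subpartitions is defined in the same way,
with $\sum_ih_i\leq1$.

\subsection{The idle agent}\label{idle}

Following a standard device (see \cite[Section 1.3.1]{Wb}), give the unsold
part to an additional agent:
\[
h_0:=1-\sum_{i=1}^Nh_i,\qquad \phi_0=\psi_0:=0 .
\]
This identifies $\uP_K$ with the set $\cP_{\{0\}\times K}$ for the agents
$0,\ldots,N$. The profit is unchanged, and strong subpartitions correspond to
strong partitions. For the two agents $i$ and $0$, condition \eqref{A} is just
\eqref{B}.

\section{Existence of weak optimal partitions}\label{exist}

\begin{lemma}\label{existence}
If $\cP_K\neq\emptyset$, then $\cF$ attains its maximum on $\cP_K$.
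\end{lemma}

\begin{proof}
A bounded, closed, convex subset of a Hilbert space is weakly compact
\cite[Corollary 3.22]{Br}. The set $\cP_K\subset L^2(\mu;\R^N)$ has these three
properties, and $\cF$ is weakly continuous.
\end{proof}

\section{Strong (sub)partitions}

\subsection{Uniqueness by an exchange}\label{unique}

\begin{lemma}\label{exchange}
Assume \eqref{A}. Then every maximizer of $\cF$ on $\cP_K$ is strong.
\end{lemma}

\begin{proof}
Let $\vh\in\cP_K$ not be strong. Since $\sum_kh_k=1$, there are $i\neq j$ and
$\eps>0$ such that $D:=\{h_i\geq\eps,\ h_j\geq\eps\}$ has positive measure. In
$L^2(D,\mu)$, let $\alpha\psi_i-\beta\psi_j$ be the orthogonal projection of
$\phi_i-\phi_j$ onto the span of $\psi_i$ and $\psi_j$, and put
\[
w:=(\phi_i-\phi_j-\alpha\psi_i+\beta\psi_j)\,\mathbf 1_D .
\]
Then
\begin{equation}\label{orth}
\int\psi_iw\,d\mu=\int\psi_jw\,d\mu=0,\qquad
\int(\phi_i-\phi_j)\,w\,d\mu=\int w^2\,d\mu>0 .
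\end{equation}
The equalities hold by orthogonality. The inequality holds because $w\neq0$
a.e.\ on $D$, by \eqref{A}.

As $w$ is bounded, there is $t>0$ with $t|w|\leq\eps$. Replace $h_i$ by
$h_i+tw$ and $h_j$ by $h_j-tw$. The densities remain non-negative and their sum
remains $1$. By \eqref{orth}, no payment changes and the profit increases by
$t\int w^2d\mu>0$. Hence $\vh$ is not a maximizer.
\end{proof}

\begin{theorem}\label{main}
Let $K\subset\R^N$ be closed and convex.
\begin{description}
\item[i)] If \eqref{A} holds and $\cP_K\neq\emptyset$, then $\cF$ has exactly
one maximizer on $\cP_K$, and it is a strong partition.
\item[ii)] If \eqref{A}, \eqref{B} hold and $\uP_K\neq\emptyset$, then $\cF$
has exactly one maximizer on $\uP_K$, and it is a strong subpartition.
\end{description}
\end{theorem}

\begin{proof}
(i) A maximizer exists by Lemma \ref{existence}. If $\vg$ and $\vh$ are
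maximizers, so is $(\vg+\vh)/2$, since $\cP_K$ is convex and $\cF$ is linear.
By Lemma \ref{exchange}, the functions $g_i$, $h_i$ and $(g_i+h_i)/2$ all take
their values in $\{0,1\}$. This forces $g_i=h_i$ for every $i$.

(ii) Apply (i) to the agents $0,\ldots,N$ of Section \ref{idle}.
\end{proof}

Strong (sub)partitions are in particular weak ones, so
$\cP_{\{\vm\}}\neq\emptyset$ for every $\vm\in S$ and
$\uP_{\{\vm\}}\neq\emptyset$ for every $\vm\in\underline S$. The choice
$K=\{\vm\}$ therefore gives all three statements of Section \ref{results}.
Part (ii), for any closed convex $K$ which meets $\underline S$, gives the
existence and uniqueness of the optimal selection.

\subsection{On the hypotheses}\label{hyp}

For positive prices, the hypothesis of Theorem \ref{main}(i) cannot be
weakened.

\begin{proposition}
Suppose that all $\psi_k$ are positive and that \eqref{A} fails. Then, for some
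$\vm$, the profit has a maximizer on $\cP_{\{\vm\}}$ which is not strong.
\end{proposition}

\begin{proof}
There are $i\neq j$ and $\alpha,\beta$ such that $f_i:=\phi_i-\alpha\psi_i$ and
$f_j:=\phi_j-\beta\psi_j$ agree on a set of positive measure. Let $\vh$ give
$\{f_i>f_j\}$ to agent $i$, give $\{f_i<f_j\}$ to agent $j$, and have
$h_i=h_j=1/2$ on $\{f_i=f_j\}$. Then $\vh$ is not strong. Put $\vm:=M(\vh)$ and
let $\vg\in\cP_{\{\vm\}}$. For $k\neq i,j$ we have $m_k=0$, hence $g_k=0$.
Therefore
\[
\cF(\vg)-\alpha m_i-\beta m_j=\int(f_ig_i+f_jg_j)\,d\mu
\leq\int\max(f_i,f_j)\,d\mu ,
\]
with equality for $\vg=\vh$.
\end{proof}

In the next example Theorem \ref{main} applies, although there is no multiplier
and there are many feasible partitions. So neither the interior nor the
boundary argument of \cite{W} is available.

\begin{example}\label{ex}
Let $X=[-1,1]$, $d\mu=dx/2$, $N=2$, and
\[
\phi_1=-x,\qquad\phi_2=0,\qquad\psi_1=1+\max(x,0)^2,\qquad\psi_2=1 .
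\]
The sets in \eqref{A} are finite, so \eqref{A} holds, whereas \eqref{C} fails.
The two payments of a weak partition add up to
$1+\int_0^1x^2h_1\,d\mu\leq7/6$, with equality exactly when $h_2=0$ on $[0,1]$.
So $\vm=(11/12,\,1/4)$ lies on the boundary of $S$, and $\cP_{\{\vm\}}$
consists of all weak partitions with $h_2=0$ on $[0,1]$ and
$\int h_2\,d\mu=1/4$. Since $\cF(\vh)=\int xh_2\,d\mu$, the optimal partition
has $X_2=[-1/2,0]$.

For a multiplier $\vp$, the continuous function $u=\phi_1+p_1\psi_1-p_2\psi_2$
would be $\geq0$ on $X_1$ and $\leq0$ on $X_2$. It would thus vanish at $-1/2$
and at $0$. This is impossible, since $u(-1/2)-u(0)=1/2$.
\end{example}

\begin{remark}
The prices may be vector-valued, $\psi_i:X\to\R^q$, as for the multi-partitions
of \cite{Wb,GW}. Take $K\subset\R^{Nq}$, and read $\alpha\psi_i$ and
$\beta\psi_j$ in \eqref{A}, \eqref{B} as scalar products with
$\alpha,\beta\in\R^q$. In Lemma \ref{exchange}, project onto the span of the
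$2q$ components of $\psi_i$ and $\psi_j$. Theorem \ref{main} then follows with
no other change.
\end{remark}

\subsection{The Monge case}\label{monge}

When $\psi_i\equiv1$, the set $S$ has empty interior and \eqref{C} fails (for
$N\geq2$). For this reason the classical partition problem needs its own proof
in \cite[Theorem 4.3]{W}. Here that result and \cite[Corollary 4.2]{W} are
special cases of Theorem \ref{main}. For earlier work under the condition on
level sets below, see \cite{CT}.

\begin{cor}
Let $\psi_i\equiv1$ and $m_i\geq0$ for all $i$, and assume that
$\mu\{\phi_i-\phi_j=r\}=0$ for all $i\neq j$ and $r\in\R$.
\begin{description}
\item[i)] If $\sum_im_i=1$, there is exactly one optimal weak partition with
masses $\vm$, and it is strong.
\item[ii)] If $\sum_im_i\leq1$ and also $\mu\{\phi_i=r\}=0$ for all $i$ and
$r$, the same holds for subpartitions.
\end{description}
\end{cor}

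\begin{proof}
The conditions on level sets are \eqref{A} and \eqref{B}, and the constant
densities $h_i\equiv m_i$ are admissible. Apply Theorem \ref{main} with
$K=\{\vm\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Br} H. Brezis: {\it Functional Analysis, Sobolev Spaces and Partial
Differential Equations}, Springer, 2011.

\bibitem{CT} J.A. Cuesta-Albertos and A. Tuero-D\'{\i}az: {\it A
characterization for the solution of the Monge--Kantorovich mass transference
problem}, Statist. Probab. Lett. 16, 147--152, 1993.

\bibitem{DW} G.B. Dantzig and A. Wald: {\it On the fundamental lemma of Neyman
and Pearson}, Ann. Math. Statist. 22, 87--93, 1951.

\bibitem{GW} S. Gover and G. Wolansky: {\it On semi-discrete sub-partitions of
vector-valued measures}, arXiv:2007.03982.

\bibitem{KM} J. Korman and R.J. McCann: {\it Insights into capacity constrained
optimal transport}, arXiv:1304.6456.

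\bibitem{Li} J. Lindenstrauss: {\it A short proof of Liapounoff's convexity
theorem}, J. Math. Mech. 15, 971--972, 1966.

\bibitem{MT} A. Moameni and R.Y. Temgoua: {\it Uniqueness and dual attainment
for constrained Monge--Kantorovich problems}, arXiv:2612.49579.

\bibitem{Ro} J.B. Rosen: {\it The gradient projection method for nonlinear
programming. Part I. Linear constraints}, J. Soc. Indust. Appl. Math. 8,
181--217, 1960.

\bibitem{Vi} C. Villani: {\it Topics in Optimal Transportation}, Graduate
Studies in Mathematics 58, A.M.S., 2003.

\bibitem{W} G. Wolansky: {\it On semi-discrete Monge Kantorovich and
generalized partitions}, arXiv:1208.1137, 2012; J. Optim. Theory Appl. 165,
2015. Statement numbers refer to the arXiv text.

\bibitem{Wb} G. Wolansky: {\it Semi-discrete optimal transport},
arXiv:1911.04348.

\end{thebibliography}

\end{document}
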